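# All Reasonable Equilibria Are Nearly Efficient: Two-Player Experimentation with Private Payoffs, Short Periods and Optimistic Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponential-bandit game of Renault, Solan and Vieille, in which two players move in turn and observe each other's choices but not each other's payoffs. If the prior exceeds an explicit threshold, then, as periods become short, the payoffs and the amount of experimentation in *every* reasonable sequential equilibrium, pure or mixed, converge to the first best. At such priors and with short periods, the worst reasonable equilibrium with private payoffs yields higher welfare than the best Nash equilibrium with public payoffs. A weaker statement on the amount of experimentation holds at every prior above the one-player cut-off. The proof is a reputation argument without behavioral types: an unsuccessful player can imitate a successful one, and the other player bears the cost of deterring him.

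## 1 Introduction

Firms that try out a new technology learn from one another as well as from their own experience. Each bears the cost of its own trials, while the information benefits all. The theory of strategic experimentation, initiated by Bolton and Harris (1999) and Keller, Rady and Cripps (2005), asks how much is lost to the resulting free-riding.

With conclusive successes, public outcomes and discrete time, the loss cannot be avoided. Experimentation stops where a single player would stop it (Heidhues, Rady and Strack, 2015). Moreover, the theory says little about payoffs. When periods are short, the best equilibrium remains inefficient, and the worst is no better than experimenting alone (Hörner, Klein and Rady, 2022).

Often a firm sees what its rivals do, but not what they earn. Renault, Solan and Vieille (2025), henceforth RSV, study this case with two players who move in turn. They consider *reasonable* sequential equilibria, in which a player who uses the safe arm is believed to have had no success. They identify a new encouragement effect: an unsuccessful player may keep experimenting so as to look successful. They deduce that in *pure* reasonable equilibria the amount of experimentation is, up to two experiments, between the efficient amount and twice that amount.

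This leaves open whether the effect solves the free-rider problem. The bounds concern the number of experiments rather than welfare. They also concern pure equilibria, which do not exist when periods are short (Remark 1). Randomization could well neutralize the effect, because a player who is expected to bluff is not believed.

We show that, with an optimistic prior, it does not. Suppose that the prior lies farther above the myopic cut-off, in log-odds, than the planner's cut-off lies below it. Then, as periods become short, **each player's payoff converges to the first-best payoff, uniformly over all reasonable equilibria** (Theorem 1). The amount of experimentation becomes efficient as well. Privacy thus removes both the inefficiency and the indeterminacy of the public case, without communication and without any selection among reasonable equilibria.

The reason is as follows. A player who is believed to be successful obtains the first-best payoff, since the other player experiments alongside him until he stops. He can be held below that payoff only if the other player sometimes uses the safe arm while he keeps experimenting. But the other player must then also do so when the success is real, and this is costly. With an optimistic prior, the cost is so large that the players' shortfalls from the first best are of the same order. A reputation argument then shows that both shortfalls vanish.

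For lower priors we do not determine equilibrium payoffs. We do show that, at any prior above the one-player cut-off and with short periods, every reasonable equilibrium comes close to the planner's cut-off with probability bounded away from zero, and goes significantly beyond it with vanishing probability (Theorem 2).

Section 2 describes the model and Section 3 the benchmarks. Section 4 discusses bluffing. The main results are in Section 5, and the related literature is in Section 6. Complete proofs are in Appendices A through E.

## 2 Model

### 2.1 The game

The game is that of RSV. There is a safe arm $S$, which pays zero, and a risky arm $R$, which costs $c>0$ per use. The state $\theta$ is good ($G$) with probability $p_0\in(0,1)$ and bad ($B$) otherwise. A use of $R$ is an *experiment*. In state $G$, each experiment independently succeeds with probability $\lambda$ and then pays $m$. In state $B$, all experiments fail. We assume $g:=\lambda m-c>0$.

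Each period has two *stages*. Player 1 is active in the first and player 2 in the second. The active player chooses an arm. His choice is public and its outcome is private. Player $i$'s payoff $\gamma^i$ is $1-\delta$ times the expected sum of his net rewards, discounted by $\delta$ per period. We write $N_{\mathrm e}$ for the total number of experiments.

We fix $c$, $g$, $p_0$ and $\rho>0$, and let the period length $\Delta$ tend to zero, with
$$\delta=e^{-\Delta},\qquad \lambda=1-e^{-\rho\Delta},\qquad m=(c+g)/\lambda .$$
Thus $\rho$ is the ratio of the success rate to the discount rate.

### 2.2 Reasonable equilibria

A *history* $h$ is a finite sequence of choices. In a sequential equilibrium, a player who is sure that $\theta=G$ chooses $R$. In particular, a successful player chooses $R$ forever. A profile is therefore described by the probability $\sigma(h)$ that the active player chooses $R$ at $h$ if he has had no success.

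A sequential equilibrium is *reasonable* if beliefs have two properties, on and off the path:

- a choice of $S$ is taken as proof that the player has had no success;
- his next choice is taken as uninformative.

Other beliefs follow from Bayes' rule, because a second consecutive $R$ can always be explained by a success. Reasonable equilibria exist for all parameter values (RSV, Proposition 3).

## 3 Two benchmarks

### 3.1 The social optimum

We measure a belief $p$ by its scaled odds
$$X(p):=\frac{g\,p}{c\,(1-p)},\qquad x_0:=X(p_0).$$
The myopic cut-off has scaled odds 1. As $\Delta\to0$, the cut-offs of a single player and of a planner who controls both players converge to $p^*$ and $p^{**}$, where
$$X(p^*)=x^*:=\frac1{1+\rho},\qquad X(p^{**})=x^{**}:=\frac1{1+2\rho}$$
(Keller, Rady and Cripps, 2005; RSV, Section 3.1). Throughout, $p^*$ and $p^{**}$ denote these limits, and $p_0>p^*$.

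In the limit, absent a success, the planner has both players experiment until the time $T$ defined by $x_0=x^{**}e^{2\rho T}$. His number $N^{**}$ of experiments satisfies $\Delta N^{**}\to2T$. The payoff per player converges to
$$V^{**}:=p_0g-(1-p_0)c+(1-p_0)c\,(1-x^{**})e^{-T}.$$

### 3.2 The case of public payoffs

When outcomes are public, no one experiments below the one-player cut-off on the equilibrium path. This has the following standard consequence, proved in Appendix D.

**Proposition 1 (Public payoffs).** *Let $p_0>p^*$. There is $b>0$ such that, for all small $\Delta$, every Nash equilibrium of the game with public outcomes satisfies $(\gamma^1+\gamma^2)/2\le V^{**}-b$.*

## 4 Bluffing and its deterrence

### 4.1 Beliefs

Fix a reasonable equilibrium, and let $\{i,j\}=\{1,2\}$. If $h$ contains $n$ experiments, its *pooled odds* are $x(h):=x_0(1-\lambda)^n$. These are the scaled odds of an observer who knows that all experiments failed.

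Player $i$'s *reputation* $v_i(h)$ is the probability that $j$ assigns to $i$ having been successful, conditional on $\theta=G$. We set
$$s_i:=x\,\frac{v_i}{1-v_i}\in[0,\infty],\qquad y_j:=x+s_i=\frac{x}{1-v_i}.$$
We call $s_i$ the *stock* of $i$'s undisclosed successes. An unsuccessful player behaves in the same way in both states. Hence $y_j$ is the scaled odds held by an unsuccessful player $j$.

Let $i$ be active at $h$, and let $\alpha=\sigma(h)$. Beliefs are updated by
$$(x,s_i,s_j)\longmapsto\begin{cases}(x,\ 0,\ s_j)&\text{at }hS,\\[2pt] \big((1-\lambda)x,\ \ s_i/\alpha+\lambda x,\ \ (1-\lambda)s_j\big)&\text{at }hR,\end{cases}\tag{1}$$
where $0/0=0$ and $s/0=\infty$ for $s>0$. If $s_i=\infty$, player $j$ is convinced that $i$ was successful. He then chooses $R$ for as long as $i$ does.

### 4.2 A thought experiment

Say that an unsuccessful player $i$ *bluffs* if he chooses $R$ until the pooled odds reach the planner's cut-off, and then stops. At that point $j$ stops too, unless he was successful (Lemma 1). If $j$ has experimented throughout, $i$ obtains approximately the first-best payoff.

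Player $i$'s shortfall from the first best is therefore bounded by the amount of *resistance* that he would meet, that is, the time that $j$ would spend on $S$ during the bluff. Player $j$ cannot tell a bluff from a success. So he resists real successes too, at a cost proportional to $s_i$.

This cost is large when $j$ remains optimistic throughout the bluff. Suppose that both players follow the planner's path without revealing anything. At time $T$, each has scaled odds $x_0e^{-\rho T}=\sqrt{x_0x^{**}}$. These exceed the myopic cut-off exactly when $p_0>\bar p$, where
$$X(\bar p)=1+2\rho,\qquad\text{that is,}\qquad \bar p:=\frac{c(1+2\rho)}{g+c(1+2\rho)} .$$
For instance, if $c=g$ and $\rho=1$, then $p^{**}=1/4$, $p^*=1/3$ and $\bar p=3/4$.

## 5 Main results

### 5.1 Statements

**Theorem 1.** *Let $p_0>\bar p$. There are $C,\kappa>0$ such that, for all small $\Delta$, every reasonable equilibrium $\sigma$ satisfies*
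$$|\gamma^i(\sigma)-V^{**}|\le C\Delta^{\kappa},\qquad i=1,2 .$$
*Moreover, conditional on $\theta=B$, the ratio $N_{\mathrm e}/N^{**}$ converges to $1$ in probability as $\Delta\to0$, uniformly over reasonable equilibria.*

Together with Proposition 1, this ranks the two information structures.

**Corollary 1.** *Let $p_0>\bar p$ and let $\Delta$ be small. In every reasonable equilibrium with private outcomes, each player earns strictly more than the average payoff of any Nash equilibrium with public outcomes.*

Our second result covers lower priors. Let $p_\infty$ be the belief that results from $N_{\mathrm e}$ failures.

**Theorem 2.** *Let $p_0>p^*$ and $\eta>0$. There are $C,\kappa>0$ such that, for all small $\Delta$, every reasonable equilibrium satisfies*
$$\mathbf P_\sigma(p_\infty<p^{**}+\eta\mid B)\ge\kappa\qquad\text{and}\qquad \mathbf P_\sigma(p_\infty<p^{**}-\eta\mid B)\le C\Delta .$$

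RSV (Theorem 2) show that, for each $\Delta$, a cut-off close to $p^{**}$ is reached with positive probability. By the first inequality, this effect does not disappear as periods shrink.

**Remark 1.** Mixed strategies cannot be avoided here. For small $\Delta$, Proposition 5 of RSV rules out pure reasonable equilibria for all priors in a fixed subinterval of $(p^{**},p^*)$. From any $p_0>p^*$, some history $R^nSS$ starts a copy of the game with such a prior. Hence no reasonable equilibrium is pure when $\Delta$ is small.

**Remark 2.** Theorem 1 fails for Nash equilibria. RSV (Section 5.1) construct one in which each player experiments as long as he would alone. In it, $N_{\mathrm e}/N^{**}$ tends to $2\ln(x_0/x^*)/\ln(x_0/x^{**})$, which exceeds 1 when $p_0>\bar p$.

**Remark 3.** We do not claim that $\bar p$ is the lowest threshold for which Theorem 1 holds. The proof also uses that there are two players and that they move in turn. We make no claim about larger groups or simultaneous moves.

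### 5.2 Proof sketch of Theorem 1

Let $d_i(h)$ be player $i$'s normalized shortfall from the first best at $h$. It is negative if he free-rides enough. We ignore errors that vanish with $\Delta$.

*Step 1: bluffing.* We have $d_i\le A_i$, where $A_i$ measures the resistance that a bluff would meet (Lemma 3).

*Step 2: resistance is paid for.* Each experiment of $i$ adds to his stock, and hence to the cost that resistance imposes on $j$. Adding up these costs yields
$$d_j\ \ge\ f\,d_i+k\,s_iA_i ,$$
where $f$ and $k>0$ are explicit functions of the pooled odds. The coefficient $f$ equals $-1$ at $p^{**}$, and is positive above $\bar p$, up to a correction proportional to $d_j$. While both players experiment, the growth of $ks_i$ offsets the decline of $f$. So the two shortfalls remain of the same order along the whole planner's path (Proposition 3).

*Step 3: reputation.* Suppose that $v_i>0$, and follow the path on which both players choose $R$. At its end there is no shortfall. Player $j$ can stay on this path, so he can lose only when $i$ leaves it. When $i$ leaves, his own shortfall is no larger than if he had stayed. By Step 2, $j$'s shortfall is then at most a constant times what it would have been. Working backward, we bound $j$'s shortfall by the error terms times a factor that is exponential in the sum of $i$'s probabilities of leaving. Each time $i$ stays his reputation rises, so this sum is at most $\ln(1/v_i)$ (Lemma 6).

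*Step 4: acquiring a reputation.* By experimenting for a short time $\eta$, a player acquires a reputation of order $\eta$ at a cost of order $\eta$. We let $\eta$ tend to zero slowly with $\Delta$.

## 6 Related literature

The model, the solution concept and the idea of concealing failures to encourage the other player are due to RSV. Lemma 1(i) below is a weak form of the second part of their Theorem 2, and we include a short proof. Hörner and Skrzypacz (2017) survey experimentation with observed actions and unobserved outcomes. Rosenberg, Solan and Vieille (2007) and Murto and Välimäki (2011) treat irreversible exit.

Heidhues, Rady and Strack (2015) show that, with private payoffs, cheap talk and an optimistic prior, *some* equilibrium supports the efficient symmetric profile. Their construction uses beliefs that are not reasonable in the above sense. Theorem 1 concerns *all* reasonable equilibria and uses no communication. With public payoffs, Hörner, Klein and Rady (2022) obtain asymptotically efficient equilibria when payoffs have a diffusion component. These coexist with equilibria that are asymptotically no better than experimenting alone. Dong (2018) constructs an equilibrium with mutual encouragement when outcomes are public and one player has private information at the outset.

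Step 3 draws on the reputation literature. The bound on the sum of leaving probabilities is the argument of Fudenberg and Levine (1989). Between equally patient players, reputation effects can fail when moves are simultaneous (Cripps and Thomas, 1997). Atakan and Ekmekci (2012) restore them in a class of repeated games of perfect information. The idea of bounding the opponent's resistance, and of exploiting sequential moves to do so, comes from their work. Their theorem does not apply here. Our game is not repeated, the imitated type arises from play and is correlated with the state, and the payoff secured is not the player's highest feasible one. Step 2 supplies the alignment of interests that, in their setting, comes from assumptions on the stage game.

## Appendix A: Preliminaries

### A.1 Notation

Fix $p_0>p^*$, a small $\Delta$ and a reasonable equilibrium $\sigma$. Put $\varepsilon:=1-\delta$ and $q:=\sqrt\delta$. Then $\varepsilon=(1-q)(1+q)\le\Delta$ and $\Delta=\varepsilon+O(\varepsilon^2)$. The letter $C$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, never depend on $\Delta$, $\sigma$ or the history.

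Write $x(t):=x^{**}e^{2\rho t}$, and define $t(h)$ by $x(t(h))=x(h)$. Thus $t(\emptyset)=T$, and each experiment lowers $t$ by $\Delta/2$. Let $t_\infty:=T-N_{\mathrm e}\Delta/2$. Define
$$\beta(t):=\rho x^{**}e^{-t}=\tfrac12(1-x^{**})e^{-t},\qquad a(t):=1-\frac{1-x(t)}{\beta(t)},\qquad k(t):=\frac{e^{-\rho t}}{\rho x^{**}} .$$
An experiment multiplies $\beta$ by $1/q$. A computation gives
$$a(0)=-1,\qquad a'(t)=\frac{1+2\rho}{\rho}\,e^t\,(e^{2\rho t}-1).\tag{2}$$
Hence $a\ge-1$, and $a$ is strictly increasing on $[0,\infty)$. Also, $a(t)\ge1$ when $x(t)\ge1$.

Let $\mathbf P_h$ be the law of the successive histories $h_0=h,h_1,\dots$ when all choices are drawn according to $\sigma$. Then $\mathbf P:=\mathbf P_\emptyset$ is the law of play in state $B$. Let $\Lambda_n$ be $q$ raised to the number of choices of $S$ between $h_0$ and $h_n$. Let $S^i_n$ be the indicator that $i$ is active at $h_n$ and chooses $S$.

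By (1), $y_i$ does not increase when $i$ moves. Its expectation does not increase when $j$ moves according to $\sigma$. Therefore:

**(M)** If $y_i(h)<\infty$ and $j$'s choices are drawn according to $\sigma$, then $y_i(h_n)$ is a nonnegative supermartingale, whatever $i$ chooses.

A history is *regular* if $s_1$ and $s_2$ are finite. If $h$ is regular, so is every $h_n$, $\mathbf P_h$-almost surely.

### A.2 Regrets and shortfalls

Let $y_i(h)<\infty$. Consider an unsuccessful player $i$ at $h$, with belief $p<1$. Put $\iota_i:=1$ if he is active and $\iota_i:=q$ otherwise. If he knew the state, his continuation payoff, discounted by $q$ per stage, would have mean $\iota_i\,pg$. Let $L_i(h)$ be this amount minus his equilibrium continuation payoff, divided by $c(1-p)$.

In these units, choosing $R$ costs $\varepsilon$ and choosing $S$ costs $\varepsilon y_i$. A player who correctly concludes that $\theta=G$ has no further regret. The probability of any other observation, multiplied by the posterior probability of $B$, equals $1-p$ times its probability in state $B$. With $\alpha=\sigma(h)$, sequential rationality therefore gives
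$$L_i(h)=\begin{cases}\min\{\varepsilon+qL_i(hR),\ \varepsilon y_i+qL_i(hS)\}&\text{if $i$ is active},\\[2pt] q\,[\alpha L_i(hR)+(1-\alpha)L_i(hS)]&\text{if $j$ is active}.\end{cases}\tag{3}$$
The minimum is attained by every choice that has positive probability. Terms with coefficient zero are omitted. Comparison with the two constant strategies gives $0\le L_i\le\iota_i\min(1,y_i)$.

Define the *shortfall*
$$d_i(h):=1+q-\frac{\iota_i-L_i(h)}{\beta(t(h))}.$$
Then $|d_i|\le C$, and
$$\gamma^i=V^{**}-(1-p_0)c\,\beta(T)\,d_i(\emptyset)+O(\varepsilon).\tag{4}$$
Substituting in (3) gives the exact recursions
$$d_i(h)=\min\big\{d_i(hR),\ \ q\,d_i(hS)+\varepsilon\,(a+s_j/\beta)\big\}\quad\text{if $i$ is active},\tag{5}$$
$$d_i(h)=\alpha\,d_i(hR)+(1-\alpha)\big(q\,d_i(hS)+\varepsilon\big)\quad\text{if $j$ is active}.\tag{6}$$

### A.3 The end of experimentation

Let $\underline x:=\min\{x^{**},\ \varepsilon/(\varepsilon+2\lambda)\}$, so that $\underline x=x^{**}-O(\varepsilon)$. A history is *late* if $x(h)<\underline x$.

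**Lemma 1.** *Let $h$ be late, and let $x=x(h)$.*

*(i) If $h$ ends with $S$, then $\sigma(h)=0$.*

*(ii) If $y_i<\infty$, then $L_i(h)\le x+\varepsilon y_i$.*

*(iii) If $h$ is regular, then*
$$L_1(h)+L_2(h)\ge(1+q)x+\varepsilon\,\mathbf E_h\sum_{n\ge0}q^n\Big(1-\frac{x(h_n)}{\underline x}\Big)\mathbf 1\{h_{n+1}=h_nR\}.$$

**Proof.** (i) Let $i$ be active. Since $y_i=x$, we have $L_i(h)\le x$. It suffices to show that choosing $R$ yields a regret greater than $x$. This is clear if $x<\varepsilon$. By backward induction on the number of experiments, we may assume that (i) holds at all histories with more experiments than $h$.

Suppose that $i$ chooses $R$. Absent a success, the first subsequent $S$ is then followed by $S^\infty$. If $i$ makes $K\ge1$ experiments from $h$ on, they are consecutive, and $j$ makes at most $K$. So $i$'s regret is at least the expectation of $1-\delta^K+\delta^Kx(1-\lambda)^{2K}$. For $K=\infty$ this equals $1>x$. For finite $K$, it exceeds $x$ by at least
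$$(1-\delta^K)(1-x)-2\lambda K\delta^Kx\ \ge\ K\delta^K\big[\varepsilon(1-x)-2\lambda x\big]>0 .$$

(ii) If $i$ is active, then by (i) choosing $S$ yields the regret $\varepsilon y_i+\delta x$. If $j$ is active, use this bound at the next stage, together with (3) and (M).

(iii) Let $\ell:=L_1+L_2-(1+q)x$. By (3) and $y_i\ge x$, we have $\ell(h)\ge\mathbf E_h[q\ell(h_1)+r]$, where $r=0$ after $S$ and, after $R$,
$$r=\varepsilon-x\big(\varepsilon+q(1+q)\lambda\big)\ge\varepsilon(1-x/\underline x).$$
Since $\ell$ is bounded, the result follows by iteration. ∎

**Lemma 2.** *For each $\eta>0$ there is $C$ such that $\mathbf P(t_\infty<-\eta)\le C\varepsilon$.*

**Proof.** Let $h$ be the first late history of the play. By Lemma 1(ii), the last term in Lemma 1(iii) is at most $C\varepsilon(y_1+y_2)(h)$. By Lemma 1(i), the experiments that follow $h$ are consecutive and start at $h$. If $t_\infty<-\eta$, there are at least $\eta/\Delta$ of them. On that event, $\varepsilon$ times the sum in (iii) is at least
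$$\varepsilon\sum_{n<\eta/\Delta}q^n(1-e^{-\rho n\Delta})\ge1/C .$$
Hence $\mathbf P_h(t_\infty<-\eta)\le C\varepsilon(y_1+y_2)(h)$. Take expectations and use (M). ∎

Let $\mathcal H$ be the set of histories with $x\ge(1-\lambda)^2\underline x$. Let $\mathcal H^*$ be the set of regular histories with $x\ge(1-\lambda)\underline x$. On $\mathcal H$ we have $t\ge-C\varepsilon$ and $y_i\ge1/C$. As long as play stays in $\mathcal H$, there are at most $C/\Delta$ experiments, so that
$$\Lambda_n\le Cq^n.\tag{7}$$

At a late history in $\mathcal H$ we have $1-x=2\beta+O(\varepsilon)$, and thus $d_i=(L_i-x)/\beta+O(\varepsilon)$. At such a history, Lemma 1 gives
$$d_i\le C\varepsilon y_i\ \text{ if }y_i<\infty,\qquad\qquad d_1+d_2\ge-C\varepsilon\ \text{ if it is regular}.\tag{8}$$

### A.4 Resistance

For $y_i(h)<\infty$, define the *resistance* $A_i(h)$ as follows. If $h$ is late, $A_i(h):=0$. Otherwise,
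$$A_i(h):=\begin{cases}A_i(hR)&\text{if $i$ is active},\\[2pt] \alpha A_i(hR)+(1-\alpha)\big(qA_i(hS)+\varepsilon\big)&\text{if $j$ is active}.\end{cases}\tag{9}$$
The recursion terminates, since $i$ experiments in every period.

**Lemma 3.** *Let $h\in\mathcal H$ and $y_i<\infty$. Then*
$$d_i\le A_i+C\varepsilon y_i\qquad\text{and}\qquad 0\le A_i\le2t^++C\varepsilon .$$
*If $s_i=\infty$, then $A_i=0$.*

**Proof.** At late histories, the first inequality is (8). It extends backward, with the same constant, by (5), (6), (9) and (M). If $i$ always chooses $R$, a late history is reached within $2t^+/\Delta+C$ periods, each of which adds at most $\varepsilon$ to $A_i$. If $s_i=\infty$, player $j$ never chooses $S$ while $i$ chooses $R$. ∎

## Appendix B: The cost of resistance

### B.1 An accounting inequality

Call $f:\mathbb R\to\mathbb R$ *admissible* if it does not depend on $\Delta$, is Lipschitz and nondecreasing, equals $-1$ on $(-\infty,0]$, and satisfies
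$$f\le a,\qquad f'(t)\le e^{\rho t}\ \text{ a.e.}$$
Fix $i$. At regular histories in $\mathcal H$, define
$$\Phi_f:=d_j-f(t)\,d_i-k(t)\,s_iA_i,$$
$$\xi_f:=1-f(t)\Big(a(t)+\frac{s_j}{\beta(t)}\Big)-2t^+\,\frac{f(t)-f(t-\Delta/2)}{\varepsilon}.$$

**Lemma 4.** *Let $f$ be admissible and $h\in\mathcal H^*$. Let $\tau\le\infty$ be a stopping time at which $i$ is active, and which comes no later than the first late history at which $i$ is active. Then*
$$\Phi_f(h)\ge\mathbf E_h\big[\Lambda_\tau\Phi_f(h_\tau)\mathbf 1_{\tau<\infty}\big]+\varepsilon\,\mathbf E_h\sum_{n<\tau}\Lambda_nS^i_n\,\xi_f(h_n)-C\varepsilon\,(y_1+y_2)(h).$$

**Proof.** First let $i$ be active at a regular history $h$ that is not late. Let $b$ be $i$'s choice and $b'$ the next choice of $j$. Put $h'=hb$ and $h''=hbb'$. Primes indicate values at these histories, and unprimed quantities are evaluated at $h$. By (5) and (6),
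$$d_j=\mathbf E_h\Big[\Lambda_2d_j''+\varepsilon\mathbf 1_{b=S}+\varepsilon\Lambda_1\Big(a(t')+\frac{s_i'}{\beta(t')}\Big)\mathbf 1_{b'=S}\Big],$$
$$d_i=\mathbf E_h\Big[\Lambda_2d_i''+\varepsilon\Big(a(t)+\frac{s_j}{\beta(t)}\Big)\mathbf 1_{b=S}+\varepsilon\Lambda_1\mathbf 1_{b'=S}\Big].$$
On $\{b=R\}$, put $\tilde s:=s_i/\alpha=s_i'-\lambda x$. By (9),
$$s_iA_i\le\mathbf E_h\big[\mathbf 1_{b=R}\ \tilde s\,(\Lambda_2A_i''+\varepsilon\mathbf 1_{b'=S})\big].$$
This also holds when $\alpha=0$. Indeed, in that case either $s_i=0$, or $s_i(hR)=\infty$ and $A_i(h)=A_i(hR)=0$.

Combining these relations gives $\Phi_f(h)-\mathbf E_h[\Lambda_2\Phi_f(h'')]\ge\mathbf E_h[\Gamma_{bb'}]$, where
$$\begin{aligned}\Gamma_{RR}&=J,\\ \Gamma_{RS}&=qJ+\varepsilon\,[a(t')-f(t)]+\varepsilon\,[s_i'/\beta(t')-k(t)\tilde s],\\ \Gamma_{SR}&=\varepsilon\,[1-f(t)(a(t)+s_j/\beta(t))]-q\,[f(t)-f(t'')]\,d_i'',\\ \Gamma_{SS}&=\varepsilon\,[1-f(t)(a(t)+s_j/\beta(t))]+q\varepsilon\,[a(t)-f(t)],\end{aligned}$$
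and
$$J:=[k(t'')s_i''-k(t)\tilde s]\,A_i''-[f(t)-f(t'')]\,d_i'' .$$

*Case 1: $b=R$.* We have $k(t'')s_i''\ge k(t)s_i'$. If $b'=R$ this is an equality, because $k(t-\Delta)=k(t)/(1-\lambda)$. If $b'=S$ it holds because $k$ is decreasing. Hence
$$k(t'')s_i''-k(t)\tilde s\ \ge\ k(t)\lambda x=\int_{t-\Delta}^te^{\rho u}\,du\ \ge\ f(t)-f(t'').\tag{10}$$
By Lemma 3,
$$J\ge[f(t)-f(t'')]\,(A_i''-d_i'')\ge-C\varepsilon^2y_i''.$$
Next, $a(t')-f(t)\ge-C\varepsilon$. Since $t,t'\ge-C\varepsilon$, we also have $k(t)\le1/\beta(t')+C\varepsilon$. Thus $\Gamma_{RR}$ and $\Gamma_{RS}$ are both at least $-C\varepsilon^2(y_1''+y_2'')$.

*Case 2: $b=S$.* By Lemma 3, $d_i''\le2t^++C\varepsilon y_i''$. So $\Gamma_{SR}\ge\varepsilon\xi_f-C\varepsilon^2y_i''$. Since $f\le a$, we have $\Gamma_{SS}\ge\varepsilon\xi_f$.

By (M), we have shown that
$$\Phi_f(h)\ge\mathbf E_h\big[\Lambda_2\Phi_f(h_2)+\varepsilon S^i_0\,\xi_f(h)\big]-C\varepsilon^2(y_1+y_2)(h).$$
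Iterate this inequality up to $\tau\wedge 2n$. By (7) and (M), the errors add up to at most $C\varepsilon(y_1+y_2)(h)$. Since $|\Phi_f|\le Cy_j$ and $|\xi_f|\le Cy_i$, the same two facts allow us to let $n\to\infty$. This proves the lemma when $i$ is active at $h$.

Now let $j$ be active at $h$. His move changes $f(t)$ by $O(\varepsilon)$ and $k(t)s_i$ by $O(\varepsilon s_i)$. Since $d_i$ and $A_i$ are bounded and $a\ge-1$, relations (5), (6) and (9) give
$$\Phi_f(h)\ge\mathbf E_h[\Lambda_1\Phi_f(h_1)]-C\varepsilon y_j .$$
Apply the previous argument from $h_1$. ∎

### B.2 The choice of $f$

Let $\bar t:=\rho^{-1}\ln(1+2\rho)$, so that $x(\bar t)=X(\bar p)$. For $t\in[0,\bar t]$, put
$$z(t):=\frac{e^{\rho t}-1}{2\rho}\in[0,1],\qquad f_0(t):=-\cos^2\Big(\frac{\pi z(t)}2\Big).$$
Set $f_0=-1$ for $t<0$ and $f_0=0$ for $t>\bar t$. The derivative $f_0'$ is Lipschitz on $\mathbb R$. Finally, let
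$$f_1(t):=f_0(t)+(t-\bar t)^+ .$$

**Lemma 5.** *The functions $f_0$ and $f_1$ are admissible, and $t^+f_0'\le1-f_0a$.*

**Proof.** Let $t\in(0,\bar t]$, $\omega:=e^{\rho t}\le1+2\rho$ and $\vartheta:=\pi z/2$. We have $z'=\omega/2$, so (2) reads
$$a'=4(1+2\rho)\,e^t\,(1+1/\omega)\,zz'.$$
Integrating, and using that $1+1/\omega$ decreases with $t$, we obtain
$$1+a\ge2(1+2\rho)(1+1/\omega)z^2\ge2(\omega+1)z^2 .$$
Hence $1+f_0=\sin^2\vartheta\le\pi^2z^2/4\le1+a$. Also, $f_0'=\frac\pi2\omega\sin\vartheta\cos\vartheta\le\omega$. For $t\ge\bar t$ we have $a\ge1$ and $a'\ge1$. It follows that $f_0$ and $f_1$ are admissible.

The last inequality of the lemma is clear outside $(0,\bar t]$. On this interval, by the inequality of arithmetic and geometric means,
$$1-f_0a=\sin^2\vartheta+(1+a)\cos^2\vartheta\ \ge\ z\sqrt{8(\omega+1)}\,\sin\vartheta\cos\vartheta .$$
So it suffices to show that $\frac\pi2\omega t\le z\sqrt{8(\omega+1)}$. With $w:=\rho t/2$, this is equivalent to
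$$\frac{\pi^2}8\le(1+e^{-2w})\Big(\frac{\sinh w}{w}\Big)^2 .$$
The right-hand side is at least $1+e^{-2w}+w^2/3$. For $w\ge1$ this exceeds $5/4$. For $w\le1$ it is at least $1+(1-w)^2+w^2/3\ge5/4$. Since $\pi^2<10$, the claim follows. ∎

**Proposition 2.** *On $\mathcal H^*$, $\ \Phi_{f_0}\ge-C\varepsilon(y_1+y_2)$.*

**Proof.** Since $f_0\le0$ and $f_0'$ is Lipschitz, Lemma 5 gives
$$\xi_{f_0}\ge1-f_0a-t^+f_0'-C\varepsilon\ge-C\varepsilon .$$
Apply Lemma 4, with $\tau$ the time of the first late history at which $i$ is active. At that history, $\Phi_{f_0}=d_1+d_2\ge-C\varepsilon$ by (8). By (7), the term involving $\xi_{f_0}$ is at least $-C\varepsilon$. ∎

In particular, for each player $j$,
$$d_j\ge-C\varepsilon(y_1+y_2)\quad\text{at every regular history with }t\ge\bar t-\Delta.\tag{11}$$
Thus, above $\bar p$, neither player can do appreciably better than the first best.

### B.3 The two shortfalls are comparable

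Put $u_i:=d_i^+/y_i$.

**Proposition 3.** *For each $\mu>0$ there is $C$ with the following property. If $h\in\mathcal H^*$ and $f_1(t)+k(t)s_i\ge\mu$, then*
$$u_i\le C(u_j+\sqrt\varepsilon).$$

**Proof.** The main task is to show that, on $\mathcal H^*$,
$$\Phi_{f_1}\ge-C\big(y_id_j^++\sqrt\varepsilon\,y_1y_2\big).\tag{12}$$
Let $M:=\varepsilon^{-1/2}$. Since $\Phi_{f_1}=\Phi_{f_0}-(t-\bar t)^+d_i$, Proposition 2 gives
$$\Phi_{f_1}\ge-C\varepsilon(y_1+y_2)-Cy_i/M\qquad\text{if }t\le\bar t\text{ or }y_i>M.\tag{13}$$
This proves (12) in these two cases.

Assume now that $t(h)>\bar t$ and $y_i(h)\le M$. Let $\tau$ be the first time at which $i$ is active and either $t\le\bar t$ or $y_i>M$. Up to time $\tau$ we have $t\ge\bar t-\Delta$, and hence $a\ge0$. Moreover, $y_i$ can rise only when $j$ chooses $R$, after which $i$ is active. So $y_i\le M$ before $\tau$.

*Step 1.* There is a constant $C_1$ such that
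$$D:=d_j+C_1\varepsilon(M+y_j)$$
is nonnegative at $h_n$ for all $n\le\tau$. Where $y_i\le M$, this follows from (11). If $y_i(h_\tau)>M$, then $j$ has just chosen $R$. In that case $d_j(h_\tau)=d_j(h_{\tau-1})$ by (5), and $y_j(h_\tau)=(1-\lambda)y_j(h_{\tau-1})$. It suffices to apply (11) at $h_{\tau-1}$.

*Step 2.* For $n<\tau$, the process $\Psi_n:=\Lambda_n\,y_i(h_n)D(h_n)$ satisfies
$$\mathbf E_h\big[\Psi_{n+1}+\varepsilon\Lambda_nS^i_n\,y_i(h_n)\ \big|\ h_n\big]\le\Psi_n .$$
Suppose that $j$ is active. Then (5) and $a\ge0$ give $\Lambda_{n+1}D(h_{n+1})\le\Lambda_nD(h_n)$ almost surely, and we apply (M) to $y_i$. Suppose that $i$ is active. Then (6), and (M) applied to $y_j$, give
$$\mathbf E_h\big[\Lambda_{n+1}D(h_{n+1})+\varepsilon\Lambda_nS_n^i\ \big|\ h_n\big]\le\Lambda_nD(h_n).$$
We multiply by $y_i(h_n)$, and use $y_i(h_{n+1})\le y_i(h_n)$ and $D\ge0$.

*Step 3.* Since $\Psi_n\ge0$ for $n\le\tau$, Step 2 implies
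$$\varepsilon\,\mathbf E_h\sum_{n<\tau}\Lambda_nS^i_n\,y_i(h_n)\le\Psi_0\le y_id_j^++C\sqrt\varepsilon\,y_1y_2 .$$
Apply Lemma 4 to $f_1$ and $\tau$. The term involving $\xi_{f_1}$ is controlled by the last display, because $\xi_{f_1}\ge-Cy_i$. The terminal term is controlled by (13) and (M). This proves (12).

By Lemma 3 and (12),
$$(f_1+ks_i)\,d_i\le d_j-\Phi_{f_1}+C\varepsilon s_iy_i\le C\big(y_id_j^++\sqrt\varepsilon\,y_1y_2\big).$$
Since $f_1\ge-1$ and $k\ge k(T)$, the hypothesis $f_1+ks_i\ge\mu$ implies $y_j=x+s_i\le C(f_1+ks_i)$. Dividing by $y_1y_2$ yields the result. ∎

## Appendix C: Proof of Theorem 1

Assume $p_0>\bar p$, so that $\mu:=(T-\bar t)/3$ is positive.

### C.1 The reputation argument

**Lemma 6.** *There are constants $C$ and $K$ such that, at every regular history $h$ with $t(h)\ge\bar t+2\mu$ and $v_i(h)>0$,*
$$u_1(h)+u_2(h)\le C\sqrt\varepsilon\ v_i(h)^{-K}.$$

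**Proof.** In this proof, $h_n:=hR^n$. Let $N$ be the first $n$ such that $h_n$ is late or is not regular.

*Step 1.* For each player $l$ and each regular $h_n$ with $n\le N$,
$$f_1(t)+k(t)s_l\ge\mu .\tag{14}$$
Indeed, the left-hand side is at least $2\mu-\Delta$ at the first history where $l$ is active. By (10) and $\tilde s\ge s_l$, it does not decrease from one move of $l$ to his next move. In between, just after $l$'s move, it has fallen by at most $C\varepsilon$.

*Step 2.* Put $U_n:=u_j(h_n)+\sqrt\varepsilon$, with $U_N:=\sqrt\varepsilon$ if $s_i(h_N)=\infty$. In the other cases, $h_N$ is late or $s_j(h_N)=\infty$, so $A_j(h_N)=0$. By Lemma 3, in all cases
$$U_N\le C\sqrt\varepsilon .$$

*Step 3.* Let $n<N$, and suppose that $j$ is active at $h_n$. By (5), $d_j(h_n)\le d_j(h_{n+1})$. Also, $y_j(h_{n+1})\le y_j(h_n)$. Hence $U_n\le U_{n+1}$. The reputation $v_i$ does not change. We set $\pi_n:=0$.

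*Step 4.* Let $n<N$, and suppose that $i$ is active at $h_n$. Evaluating all quantities at $h_n$, set
$$\pi_n:=(1-\alpha)\,x/y_j=(1-\alpha)(1-v_i).$$
This is the probability that $i$ chooses $S$, conditional on $\theta=G$. By (1),
$$v_i(h_{n+1})\ge\frac{s_i}{s_i+\alpha x}=\frac{v_i(h_n)}{1-\pi_n}.\tag{15}$$
We have $y_j(h_nS)=x$. If $\alpha>0$, we also have $\alpha y_j(h_{n+1})=(1-\pi_n)y_j(h_n)$. Dividing (6), written for player $j$, by $y_j(h_n)$ therefore gives
$$U_n\le(1-\pi_n)U_{n+1}+\pi_n\big(u_j(h_nS)+C\sqrt\varepsilon\big).\tag{16}$$

Suppose that $\pi_n>0$. We bound $u_j(h_nS)$ through three inequalities:
$$u_j(h_nS)\le C\big(u_i(h_nS)+\sqrt\varepsilon\big),\qquad u_i(h_nS)\le C\big(u_i(h_{n+1})+\varepsilon\big),\qquad u_i(h_{n+1})\le CU_{n+1}.$$

- The first is Proposition 3 with the roles of the players exchanged. It applies by (14), because $t$ and $s_j$ are the same at $h_nS$ as at $h_n$.
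- The second holds because $S$ is optimal for $i$ at $h_n$. By (5) and $a\ge-1$, we have $q\,d_i(h_nS)\le d_i(h_{n+1})+\varepsilon$. Moreover, $y_i(h_nS)\ge y_i(h_{n+1})$.
- The third follows from Proposition 3 and (14) if $h_{n+1}$ is regular. Otherwise $s_i(h_{n+1})=\infty$, and $u_i(h_{n+1})\le C\varepsilon$ by Lemma 3.

Substituting in (16), we obtain $U_n\le(1+K\pi_n)U_{n+1}$ for some constant $K$.

*Step 5.* Since $v_i\le1$, inequality (15) gives $\prod_{n<N}(1-\pi_n)\ge v_i(h)$. Hence $\sum_{n<N}\pi_n\le\ln(1/v_i(h))$, and
$$U_0\le U_N\exp\Big(K\sum_{n<N}\pi_n\Big)\le C\sqrt\varepsilon\ v_i(h)^{-K}.$$
Finally, $u_j(h)\le U_0$, and $u_i(h)\le CU_0$ by Proposition 3. ∎

### C.2 Payoffs

Let $\kappa:=1/(2K+2)$ and $\ell:=\lceil\varepsilon^\kappa/\Delta\rceil$. Fix a player $i$. Let $h$ be the random history obtained after $\ell$ periods when $i$ always chooses $R$ and $j$'s choices are drawn according to $\sigma$. By (5) and (6),
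$$d_i(\emptyset)\le\varepsilon\ell+\mathbf E\big[d_i(h)^+\big].$$
For small $\Delta$, we have $t(h)\ge T-\ell\Delta\ge\bar t+2\mu$. By (1),
$$v_i(h)\ge1-(1-\lambda)^\ell\ge\varepsilon^\kappa/C .$$
If $h$ is regular, Lemma 6 gives
$$d_i(h)^+\le C\varepsilon^{1/2-K\kappa}\,y_i(h)=C\varepsilon^\kappa y_i(h).$$
Otherwise $s_i(h)=\infty$, and Lemma 3 gives the same bound. By (M), $\mathbf E[y_i(h)]\le x_0$. Hence $d_i(\emptyset)\le C\varepsilon^\kappa$.

On the other hand, $d_i(\emptyset)\ge-C\varepsilon$ by (11). The first statement of Theorem 1 now follows from (4).

### C.3 The amount of experimentation

Let $\tau$ be the time of the first late history. Add (5) for the active player to (6) for the other player, iterate up to $\tau$, and use (7) and (8). This gives
$$\varepsilon\,\mathbf E\sum_{n<\tau}\Lambda_n(S^1_n+S^2_n)\big(1+a(t(h_n))\big)\le d_1(\emptyset)+d_2(\emptyset)+C\varepsilon\le C\varepsilon^\kappa .$$
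All terms in the sum are nonnegative. Fix $\eta\in(0,T)$, and let $N_\eta\le\infty$ be the number of choices of $S$ made while $t\ge\eta$. The left-hand side is at least $(1+a(\eta))\,\mathbf E[1-q^{N_\eta}]$, and $1+a(\eta)>0$. If $t_\infty\ge\eta$, then $N_\eta=\infty$. Therefore
$$\mathbf P(t_\infty\ge\eta)\le\frac{C\varepsilon^\kappa}{1+a(\eta)}.$$
With Lemma 2, this shows that $t_\infty\to0$ in probability, uniformly over equilibria. Since $\Delta N_{\mathrm e}=2(T-t_\infty)$ and $\Delta N^{**}\to2T$, the second statement follows. ∎

## Appendix D: Proof of Proposition 1

Fix a Nash equilibrium of the game with public outcomes, and let $\mathbf P$ be the law of play in state $B$. On the path, no one experiments below the one-player cut-off (RSV, proof of Proposition 1). Indeed, the number of experiments is bounded, since $S$ is dominant at low beliefs. A player who makes the last possible experiment gains only from his own success, so his belief must be at least the one-player cut-off. Hence $t(h_n)\ge t^*-C\varepsilon$, where $x(t^*)=x^*$.

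Regret after a success is nonnegative. Defining $L_i(\emptyset)$ and $d_i(\emptyset)$ as in Section A.2, we obtain
$$\sum_i\big(\iota_i-L_i(\emptyset)\big)\le\varepsilon\,\mathbf E\sum_nq^n(S_n^1+S_n^2)\big(1-x(h_n)\big).$$
We have $q^n(1-x(h_n))=\beta(T)\,\Lambda_n\,\big(1-a(t(h_n))\big)$ and $\varepsilon\sum_n\Lambda_n(S^1_n+S^2_n)\le1+q$. Moreover, $a$ is increasing on $[0,\infty)$ and $a(t^*)<1$. So the right-hand side is at most $2\beta(T)(1-a(t^*))+C\varepsilon$. Therefore
$$d_1(\emptyset)+d_2(\emptyset)\ge2\big(1+a(t^*)\big)-C\varepsilon .$$
Since $t^*>0$, we have $1+a(t^*)>0$. The result follows from (4). ∎

## Appendix E: Proof of Theorem 2

The second inequality is Lemma 2. For the first, fix $t_1\in(t^*,T)$ with $x(t_1)<1$, and fix $\eta\in(0,t_1)$. It suffices to bound $\mathbf P(t_\infty<\eta)$ from below.

For small $\Delta$ we have $\mathbf P(t_\infty<t_1)=1$, as in Theorem 1 of RSV. Otherwise there would be histories ending with $SS$, with $t\ge t_1$, after which any further experiment is arbitrarily unlikely. At such a history, the active player would gain by following the one-player optimal policy.

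We will find constants $\zeta,\kappa_1>0$ such that
$$\mathbf P(t_\infty<u)\ge\kappa_1\,\mathbf P(t_\infty<u+\zeta)-C\varepsilon\qquad\text{for all }u\in[\eta,t_1].\tag{17}$$
Finitely many applications of (17) then prove the theorem.

Let $Z$ be a large constant and $\zeta<(T-t_1)/2$ a small one, both chosen below. Given $u$, let $\tau$ be the first time at which $t<u$, and let $Q(h):=\mathbf P_h(\tau<\infty)$. Put $w_i:=s_i/x$. Let $G_i(h)$ be the probability that $w_i(h_\tau)\le Z$ when, from $h$ on, $i$ always chooses $R$ and $j$'s choices follow $\sigma$.

*Step 1: a lower bound on $G_i$.* Let $h$ be regular, with $t(h)\in[u,u+2\zeta]$. By (3),
$$\iota_i-L_i(h)=\varepsilon\,\mathbf E_h\sum_nq^nS^i_n\big(1-y_i(h_n)\big)\le1-x(u)+Q(h).$$
Hence
$$d_i(h)\ge1+a(\eta)-C\big(\zeta+\varepsilon+Q(h)\big).$$

Next, $A_i\le C/Z+C\varepsilon y_i$ at $h_\tau$ whenever $w_i(h_\tau)>Z$. This follows from Proposition 2 if $s_i<\infty$, since $d_1$ and $d_2$ are bounded, and from Lemma 3 if $s_i=\infty$. The resistance accumulated before $\tau$ is at most $4\zeta+C\varepsilon$. By (9), (M) and Lemma 3,
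$$d_i(h)\le4\zeta+C/Z+C\,G_i(h)+C\varepsilon y_i(h).$$
The constants in these two bounds do not depend on $\zeta$ or $Z$. We can therefore fix $\zeta$ and $Z$ so that, for some $\kappa_0>0$,
$$G_i(h)\ge\kappa_0-CQ(h)-C\varepsilon y_i(h).\tag{18}$$

*Step 2: an upper bound.* Consider the process $w_iG_i$ under $\mathbf P$, stopped at $\tau$. It takes values in $[0,Z]$, because $w_i$ does not decrease while $i$ chooses $R$. When $j$ moves, its conditional expectation does not change.

When $i$ moves at $h$, we have $G_i(h)=G_i(hR)$ and $w_i(hR)\ge w_i(h)/\alpha+\lambda$. So the conditional expectation rises by at least $\lambda\alpha G_i(hR)$. This remains true if $\alpha=0$, since then $w_i(h)G_i(h)=0$.

On $\{\tau=\infty\}$ there are finitely many experiments, so $w_i$ is eventually zero. Let $\nu_l$ be the time just after the $l$-th experiment, and let $i_l$ be the player who made it. Summing over the two players, we get
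$$\lambda\sum_l\mathbf E\big[G_{i_l}(h_{\nu_l})\,\mathbf 1\{\nu_l<\tau\}\big]\le2Z\,\mathbf P(t_\infty<u).\tag{19}$$

*Step 3.* For small $\Delta$, at least $\zeta/\Delta$ values of $l\ge1$ satisfy $T-l\Delta/2\in[u+\zeta,u+2\zeta]$. The process $Q(h_n)$ is a martingale. So, by (18), (M) and optional stopping, the expectation in (19) corresponding to each of these values is at least
$$\kappa_0\,\mathbf P(t_\infty<u+\zeta)-C\,\mathbf P(t_\infty<u)-C\varepsilon .$$
All terms in (19) are nonnegative, and $\lambda/\Delta\to\rho$. This yields (17). ∎
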